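\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\delta t}

\title{Beyond the plateau: Specialisation of SGD in soft committee machines at dimension-free width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft committee machine trained by one-pass stochastic gradient descent (SGD) on Gaussian data first stalls on a plateau, where its neurons are indistinguishable, and then specialises to the neurons of the teacher. Saad and Solla put forward this scenario in 1995, but the limit theorems that justify their equations stop before specialisation begins. We prove the scenario for the error-function activation and an isotropic teacher with any number $k\ge2$ of neurons. The student has a width $p$ that is polynomial in $k$ and independent of the input dimension $d$. It is initialised at the standard scale and trained at a small constant learning rate. The plateau lasts of order $d\log d$ steps, with an explicit constant. Within $O(d)$ further steps, $k$ neurons recover the teacher, the others are pruned, and the excess risk falls below $p^{-3/2}$. The same mechanism gives a polynomial-time guarantee, from small initialisation, for orthogonal teachers with unequal norms and up to $d$ neurons.
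\end{abstract}

\section{Introduction}

For a two-layer network learning another two-layer network on Gaussian data, one-pass SGD reduces to ordinary differential equations (ODEs) for the overlaps between the weights. These equations go back to \cite{saad,biehl95} and were made rigorous in \cite{goldt,veiga}. Arnaboldi, Stephan, Krzakala and Loureiro \cite{askl} showed that they cover the gradient-flow, high-dimensional and mean-field limits at once, and stressed that the dimension enters them only through the initial condition.

The best-known prediction of the equations is \emph{specialisation}: after a long plateau, the student's neurons separate and align with individual neurons of the teacher. This prediction does not follow from the limit theorems, for two reasons. First, a random initialisation breaks the symmetry between neurons only at order $d^{-1/2}$. The limiting ODE therefore stays on the plateau forever, and SGD leaves it at a time that diverges with $d$. Second, the ODEs are a non-convex system of order $p^2$ coupled equations. What happens after the plateau is known from numerical integration, or under an ansatz that pairs student and teacher neurons in advance.

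We address both points in the original model of Saad and Solla, when the student is wider than the teacher. Our \textbf{main contributions} are:
\begin{itemize}
\item We prove that plain SGD from standard Gaussian initialisation recovers every neuron of an isotropic teacher, for example one with independent Gaussian weights. This holds for every $k\ge2$, at a width polynomial in $k$ and independent of $d$ (Theorem~\ref{thm:hd}).
\item We show that the transition is sharp. It happens at an explicit multiple of $d\log d$ samples, within a window of $O(d)$ samples. The neurons that specialise can be read off the initialisation.
\item We give a non-asymptotic version for orthogonal teachers with unequal norms and any $k\le d$, with width and sample size polynomial in $d$ (Theorem~\ref{thm:wide}).
\item We identify the mechanism. In a wide student the overlaps with each teacher neuron approximately solve one common Riccati equation. This equation can be integrated, and it selects a single winner (Proposition~\ref{prop:main}).
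\end{itemize}

\paragraph{Related work ---}
The plateau, its linear instability and the pruning of superfluous neurons were described in \cite{saad}. The logarithmic dependence of its length on $d$ was predicted in \cite{biehl96}, and the slow final decay of the risk for wide students was studied in \cite{richert}. These works use numerical and perturbative methods. General high-dimensional limits of SGD, including diffusive limits near fixed points, are given in \cite{bagj22}. Mean-field guarantees need added noise or an assumption on the convergence of the limiting flow \cite{mei,chizat,glasgow}.

Convergence from random initialisation is well understood for a teacher with one neuron \cite{tan,bagj21,xu}. For several neurons there are local results \cite{zhong,zhou}, and global results for quadratic activations \cite{martin} and other even targets \cite{lmz,ren}. Even targets have no linear Hermite component, and it is this component that draws all the neurons of a committee machine to the same point. The closest work that retains it is \cite{li}. It proves collapse followed by specialisation for the gradient flow of two ReLU neurons learning two ReLU neurons from small initialisation. We know of no earlier proof of the Saad--Solla scenario for general $k$.

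Two ideas in our proof have precedents. Superlinear growth selects the largest initial overlap in tensor decomposition and related models \cite{ge,bagp,ren}. Small perturbations leave a saddle along its most unstable directions after a logarithmic time \cite{kifer}. The arcsine formula for the risk \cite{biehl95,saad} and the solution of Riccati equations by M\"obius maps are classical.

\section{Setting}

The student is a soft committee machine with $p$ neurons,
\begin{equation}
f_W(x)=\sum_{i=1}^p\sigma(w_i\cdot x),\qquad \sigma(z)=\mathrm{erf}(z/\sqrt2).
\end{equation}

\paragraph{Data model:}
The samples are independent, with $x\sim\mathcal N(0,I_d)$ and
\begin{equation}
y=f_{W^\star}(x)+\sqrt\Delta\,\varepsilon=\sum_{r=1}^k\sigma(w^\star_r\cdot x)+\sqrt\Delta\,\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1).
\end{equation}
The excess risk is $\risk(W)=\frac12\E(f_W(x)-f_{W^\star}(x))^2$. This is the normalisation of \cite{saad}. In the notation of \cite{askl}, the second layers are $a_i=p$ and $a_r^\star=k$.

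\paragraph{Training algorithm:}
The weights start from independent $w_i^0\sim\mathcal N(0,\frac{q_0}{d}I_d)$ and follow one-pass SGD on the square loss:
\begin{equation}\label{eq:sgd}
w_i^{\nu+1}=w_i^\nu+\frac\gamma d\,\mathcal E^\nu\,\sigma'(w_i^\nu\cdot x^\nu)\,x^\nu,\qquad \mathcal E^\nu=y^\nu-f_{W^\nu}(x^\nu).
\end{equation}
We assign to each step the duration $\dt=2\gamma/(\pi d)$. In these units, gradient flow is $\dot W=-\frac\pi2\nabla\risk(W)$.

\paragraph{Technical assumptions:}
The teacher is independent of $W^0$, of the inputs and of the label noise. Each theorem uses one of the following assumptions on $P=W^\star W^{\star\top}$.

\begin{assump}[Isotropic teacher]\label{as:iso}
For some $T>0$, the matrix $\sqrt d\,(P-TI_k)$ is bounded in probability as $d\to\infty$.
\end{assump}

This covers orthogonal teachers with equal norms, and teachers with independent $w_r^\star\sim\mathcal N(0,\frac TdI_d)$.

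\begin{assump}[Graded teacher]\label{as:graded}
The matrix $P$ is diagonal, with entries in a fixed interval $[T_-,T_+]\subset(0,\infty)$.
\end{assump}

We do not assume that the iterates remain bounded.

\section{Specialisation and its dimensionless description}

\begin{definition}
The student is \emph{specialised}, with distinct \emph{winners} $i_1,\dots,i_k$, if
\[
|w_{i_r}-w_r^\star|\le p^{-3/4}\ \text{ for all }r,\qquad |w_i|\le p^{-3/4}\ \text{ for every other }i,\qquad \risk(W)\le p^{-3/2}.
\]
\end{definition}

\subsection{Main concepts}

\paragraph{Sufficient statistics:}
As in \cite{askl}, let
\[
\Omega=\begin{pmatrix}Q&M\\M^\top&P\end{pmatrix},\qquad Q=WW^\top,\qquad M=WW^{\star\top}.
\]
Expanding these products under \eqref{eq:sgd} gives, for fixed $p,k$ and on bounded sets,
\begin{equation}\label{eq:overlap}
\Omega^{\nu+1}=\Omega^\nu+\dt\,\big[\Psi_0(\Omega^\nu)+\gamma\Psi_1(\Omega^\nu)+Z^\nu+O(1/d)\big].
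\end{equation}
The $Z^\nu$ are martingale differences with bounded conditional variance. The field $\Psi_0$ is the one induced on $\Omega$ by gradient flow. The field $\Psi_1$ has $Q$-block $\frac\pi2\E[\mathcal E^2\sigma'(w_i\cdot x)\sigma'(w_j\cdot x)]$ and vanishes elsewhere. The error $O(1/d)$ comes from replacing $|x|^2/d$ by $1$ in the expectation of a function of at most $p+k$ coordinates. Both fields are independent of $d$ and smooth on the positive semidefinite cone, up to its boundary. The Saad--Solla equation is
\begin{equation}\label{eq:ss}\tag{SS-ODE}
\dot\Omega=\Psi_0(\Omega)+\gamma\Psi_1(\Omega).
\end{equation}
Since $\Psi_0$ does not depend on $d$, we may always realise gradient flow in $\R^{p+k}$.

\paragraph{Decomposing the dynamics:}
Map each weight to the unit ball by $u=w/\sqrt{1+|w|^2}$. Then
\[
\E[\sigma(w\cdot x)\sigma(w'\cdot x)]=\frac2\pi\arcsin(u\cdot u').
\]
In suitable coordinates an orthogonal teacher becomes $\rho_1e_1,\dots,\rho_ke_k$, with $\rho_r^2=P_{rr}/(1+P_{rr})$. Put $\rho_s=0$ for $s>k$, and
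\[
g(z)=(1-z^2)^{-1/2},\qquad h(z)=g(z)-1=\tfrac12z^2+O(z^4),\qquad J(u)=(1-|u|^2)(I-uu^\top)^2.
\]
Since $\partial u/\partial w=J(u)^{1/2}$, gradient flow reads
\begin{equation}\label{eq:u}\tag{GF-ODE}
\begin{gathered}
\dot u_i=-J(u_i)\,(L+G_i),\\
L_s=\sum_ju_{js}-\rho_s,\qquad G_{is}=\sum_jh(u_i\cdot u_j)\,u_{js}-\rho_s\,h(\rho_su_{is}).
\end{gathered}
\end{equation}
The vector $L$ measures the error in the linear part of the network and is shared by all neurons. The vector $G_i$ collects the higher-order terms.

\paragraph{The plateau:}
Let $P=TI_k$, let $\rho^2=T/(1+T)$, and write $\one=e_1+\dots+e_k$. For large $p$ there is exactly one critical point of the form $u_1=\dots=u_p=b\one$. We call its overlap matrix $\Omega_\infty$. The value of $b$ and the leading unstable eigenvalue $\lambda$ are given by
\begin{equation}\label{eq:lambda}
p\,b\,g(kb^2)=\rho\,g(\rho b),\qquad \lambda=(1-kb^2)\,\rho^2g'(\rho b).
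\end{equation}
As $p\to\infty$ we have $b\sim\rho/p$ and $\lambda\sim\rho^4/p$. The risk on the plateau tends to $\frac k\pi(\arcsin\rho^2-\rho^2)>0$, so width alone does not make it small.

\subsection{The high-dimensional regime}

Our main result keeps $k$, $p$ and $\gamma$ fixed while $d$ grows.

\begin{theorem}\label{thm:hd}
Under Assumption~\ref{as:iso}, there is a constant $C_0=C_0(T)$ with the following property. Fix $k\ge2$, $p\ge C_0k^{C_0}$, $q_0>0$, $\Delta\ge0$ and $\epsilon>0$. There are $\gamma_0,t_0>0$, independent of $d$, such that for each $\gamma\in(0,\gamma_0]$ there are deterministic integers $n_d$ with
\begin{equation}\label{eq:nd}
\limsup_{d\to\infty}\Big|\frac{n_d}{n_\star}-1\Big|\le\epsilon,\qquad n_\star=\frac{\pi}{4\gamma\lambda}\,d\log d.
\end{equation}
For all large $d$, with probability at least $1-p^{-1/50}$:
\begin{enumerate}
\item[(i)] $|\Omega^\nu-\Omega_\infty|\le\epsilon$ whenever $t_0/\dt\le\nu\le n_d-t_0/\dt$;
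\item[(ii)] the student $W^{n_d}$ is specialised, with winners
\[
i_r=\operatorname*{arg\,max}_{i\le p}\Big(M^0_{ir}-\frac1k\sum_{s=1}^kM^0_{is}\Big).
\]
\end{enumerate}
\end{theorem}

Thus any prescribed accuracy and confidence are reached with a width independent of $d$ and with $O(d\log d)$ samples. By (i), the factor $\log d$ cannot be removed at these learning rates. For a teacher of unit norm and large $p$, the threshold is $n_\star\approx\pi p\,d\log d/\gamma$.

\subsection{The overparametrised regime}

If the width may grow with $d$, the teacher can have unequal norms and as many as $d$ neurons. The bounds are then non-asymptotic.

\begin{theorem}\label{thm:wide}
Under Assumption~\ref{as:graded}, there is a constant $C_0=C_0(T_-,T_+,\Delta)$ with the following property. Let $1\le k\le d$ and $p\ge C_0d^{C_0}$. Suppose that $p^{-3/2}\le\sqrt{q_0/d}\le p^{-5/4}$ and $0<\gamma\le p^{-17}$. Then there is a deterministic $n\le C_0\,d\,p\log p/\gamma$ such that $W^n$ is specialised with probability at least $1-p^{-1/50}$. The winners are $i_r=\operatorname{arg\,max}_iM^0_{ir}$.
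\end{theorem}

\subsection{Selection of the winners}

Both theorems rest on one deterministic statement about \eqref{eq:u} in $\R^N$. We take $N=k$ for Theorem~\ref{thm:hd} and $N=d$ for Theorem~\ref{thm:wide}.

The idea is as follows. A wide student fits the linear part of the teacher by moving each neuron by only $O(1/p)$. Neurons this small hardly interact except through $L$. If $v_s$ denotes the largest entry in column $s$, the entries of small neurons obey
\begin{equation}\label{eq:idea}
\dot u_{is}\approx\tfrac12(\rho_s^3-v_s^3)\,u_{is}^2-L_s.
\end{equation}
The forcing $L_s$ is unknown, but it is the same for every $i$, so the column is transported by a single M\"obius map. Its largest entry reaches the pole of this map first and grows to $\rho_s$. That switches off the quadratic term before the second largest entry can follow.

\paragraph{Conventions:}
We fix $\beta=1/40$. The constants $c,C$ depend only on bounds $0<\rho_-\le\rho_r\le\rho_+<1$ for $r\le k$. The symbol $\tO$ hides a factor $C(N\log p)^C$. We assume $p\ge C_0N^{C_0}$ with $C_0$ large, so that such factors are smaller than each positive power of $p$ that occurs below.

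\begin{definition}\label{def:good}
A matrix $\xi\in\R^{p\times N}$ is a \emph{good seed} if:
\begin{enumerate}
\item[(a)] each column has sum zero, entries in $[-3,3]$, $\ell^1$ norm at most $2p/\sqrt{\log p}$, and at most $p^{9/10}$ entries above $1/2$;
\item[(b)] there are distinct rows $i_1,\dots,i_k$ such that $\xi_{i_rr}\ge1$ and $\xi_{ir}\le\xi_{i_rr}-p^{-\beta}$ for $i\ne i_r$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:main}
Let $u_1,\dots,u_p\in\R^N$ solve \eqref{eq:u} up to an error of norm at most $p^{-3}$ in each $\dot u_i$. Suppose that, for a good seed $\xi$,
\begin{equation}\label{eq:start}
u_{is}(0)=\frac{\rho_s}p+a_0\,\xi_{is}+\tO(p^{-2}),\qquad p^{-3/2}\le a_0\le p^{-1}.
\end{equation}
Then at time $t_\star=4\rho_-^{-4}\,p\log p$ we have $|w_{i_r}-w_r^\star|\le p^{-9/10}$ for all $r$, $|w_i|\le p^{-9/10}$ for every other $i$, and $\risk\le p^{-9/5}$.
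\end{proposition}

The proposition is proved in Appendix~\ref{app:main}. Appendix~\ref{app:seed} shows that Gaussian seeds are good. Appendices~\ref{app:plateau} and~\ref{app:hd} show that the plateau turns the fluctuations of a standard initialisation into a state of the form \eqref{eq:start}, which gives Theorem~\ref{thm:hd}. Theorem~\ref{thm:wide} is proved in Appendix~\ref{app:wide}.

\section{Conclusion}

We have followed one-pass SGD in the soft committee machine from random initialisation, across the plateau, to the recovery of every teacher neuron. Some questions remain open. At fixed $p$ we prove that the risk becomes small, and not that it tends to zero. The constants are not optimised, and Theorem~\ref{thm:hd} does not quantify $\gamma_0$ or how large $d$ must be. The argument also uses many spare neurons. It does not cover $p=k$, or the normalisation of \cite{askl} in which each teacher neuron has to be copied $p/k$ times.

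\appendix

\section{Selection of the winners: proof of Proposition~\ref{prop:main}}\label{app:main}

\paragraph{Preliminaries}
Relabel the neurons so that $i_r=r$. We use the scales
\[
\theta=p^{-1+2\beta},\qquad\Theta=p^{-1+5\beta},\qquad\eta=p\theta^3=p^{-2+6\beta}.
\]
They satisfy $\Theta^3\le\theta^2\le\eta=p^{-4\beta}\Theta^2$ and $\eta/\Theta=p^{-1+\beta}$. Note also that $t_\star=\tO(p)$.

For $r\le k$, call $v_r=u_{rr}$ a \emph{leading} entry, and let $\tau_r$ be the first time at which $v_r=\Theta$. For columns $s>k$ put $v_s=\tau_s=0$. Set $\chi_s=\rho_s^3-v_s^3$. Neuron $i$ and its entries are \emph{free} at time $t$ if $i>k$ or $t\le\tau_i$.

For each column $s$, define a reference trajectory $\mu_s$ and two auxiliary functions by
\begin{equation}\label{eq:ref}
\dot\mu_s=\tfrac12\chi_s\mu_s^2-L_s,\qquad\dot a_s=\chi_s\mu_sa_s,\qquad\dot\kappa_s=\tfrac12\chi_sa_s,
\end{equation}
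with initial values $\rho_s/p$, $a_0$ and $0$. For free entries put
\begin{equation}\label{eq:mobius}
z_{is}=u_{is}-\mu_s,\qquad\zeta_{is}=\frac{z_{is}}{a_s+\kappa_sz_{is}},\qquad\text{so that}\qquad z_{is}=\frac{a_s\zeta_{is}}{1-\kappa_s\zeta_{is}}.
\end{equation}

We work on the largest initial subinterval of $[0,t_\star]$ on which the following conditions hold.
\begin{enumerate}
\item[(B1)] Non-leading entries satisfy $|u_{is}|\le\theta$, and leading entries satisfy $0\le v_r\le(1+\rho_+)/2$.
\item[(B2)] We have $|\mu_s|\le2/p$ and $|\kappa_s|\le2$. If $s\le k$ and $t\le\tau_s$, then $\mu_s\ge\rho_s/(2p)$.
\item[(B3)] Free entries satisfy $a_s+\kappa_sz_{is}>0$ and $|\zeta_{is}|\le4$.
\end{enumerate}
They hold strictly at time $0$. We show that they hold with a margin on the whole subinterval, which must therefore be $[0,t_\star]$. All integrals are taken within this subinterval. The permitted error $p^{-3}$ is absorbed in the error terms.

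\paragraph{Step 1: the forces}
Let neuron $i$ be free, so that all its entries are at most $\Theta$ in absolute value. Then $u_i\cdot u_j=v_ju_{ij}+\tO(\Theta\theta)$ for $j\le k$, and $u_i\cdot u_j=\tO(\Theta\theta)$ for $j>k$. In the sum defining $G_{is}$, the term $j=s\le k$ equals $\frac12v_s^3u_{is}^2+\tO(\Theta^3)$. The other terms add up to $\tO(\Theta^2\theta+p\Theta^2\theta^3)$. Hence
\begin{equation}\label{eq:Gfree}
G_{is}=-\tfrac12\chi_su_{is}^2+\tO(\Theta^3).
\end{equation}

Now let $r\le k$, free or not. For $j\ne r$ we have $u_r\cdot u_j=\tO(\theta)$. These terms contribute $\tO(\theta^2(1+p\theta))=\tO(\eta)$ to $G_r$, and so
\begin{equation}\label{eq:Gwin}
G_{rr}=-\Phi_r+\tO(\eta),\qquad G_{rs}=h(v_r^2)\,u_{rs}+\tO(\eta)\quad(s\ne r),
\end{equation}
where $\Phi_r=\rho_rh(\rho_rv_r)-v_rh(v_r^2)$. We have $h(z)=\sum_{j\ge1}h_jz^{2j}$ with $h_j>0$, so
\[
\Phi_r=\sum_{j\ge1}h_jv_r^{2j}\,(\rho_r^{2j+1}-v_r^{2j+1}).
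\]
Thus $\Phi_r$ equals $v_r^2(\rho_r-v_r)$ times a factor between $c$ and $C$.

\paragraph{Step 2: the linear residual}
We have $\dot L=-\sum_iJ(u_i)(L+G_i)+O(p^{-2})$, where $0\preceq J\preceq I$ and $\sum_iJ(u_i)\succeq\frac p2I$. By Step 1,
\[
\frac{d}{dt}|L|\le-\frac p2|L|+\sum_r|\Phi_r|+\tO(p\theta^2).
\]
Therefore $|L|\le\Lambda+\tO(\theta^2)$, where
\[
\Lambda(t)=e^{-pt/2}|L(0)|+\int_0^te^{-p(t-t')/2}\sum_r|\Phi_r(t')|\,dt'.
\]
Since $L(0)=\tO(1/p)$, both $\Lambda$ and $|L|$ are $\tO(1/p)$.

Next use $J(u)V=(1-|u|^2)[V-(2-|u|^2)(u\cdot V)u]$, together with $|u_r|^2=v_r^2+\tO(\theta^2)$ and \eqref{eq:Gwin}. This gives
\begin{align}
\dot v_r&=(1-v_r^2)^3\,\Phi_r+\tO(\eta+\Lambda),\label{eq:v}\\
\dot u_{rs}&=\big[-(1-v_r^2)h(v_r^2)+O(|\Phi_r|)\big]u_{rs}+\tO(\eta+\Lambda)\qquad(s\ne r).\label{eq:off}
\end{align}
By \eqref{eq:v}, $\frac d{dt}|v_r-\rho_r|\le-c|\Phi_r|+\tO(\eta+\Lambda)$. Integrating yields $\int|\Phi_r|=\tO(1)$. The definition of $\Lambda$ then gives $\int\Lambda=\tO(1/p)$. Integrating the same inequality with this better bound, we obtain
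\begin{equation}\label{eq:int}
\int\Lambda=\tO(1/p),\qquad\int|\Phi_r|\le C.
\end{equation}
Since $\Phi_r<0$ when $v_r>\rho_r$, equation \eqref{eq:v} also gives $v_r\le\rho_r+\tO(p\eta)$. This improves the upper bound on $v_r$ in (B1).

\paragraph{Step 3: a winner after time $\tau_r$}
Write the error in \eqref{eq:v} as $\mathsf e_1+\mathsf e_2$, with $\mathsf e_1=\tO(\eta)$ and $\int|\mathsf e_2|=\tO(1/p)$. Put $\tilde v=v_r-\int_{\tau_r}^t\mathsf e_2$. As $1/p\ll\Theta$ and $\eta\ll\Theta^2$, we have $\dot{\tilde v}\ge c\tilde v^2$ whenever $\Theta\le\tilde v\le3\rho_r/4$. It follows that $v_r\ge\Theta/2$ after $\tau_r$, and that $v_r\ge\rho_r/2$ after $\tau_r'=\tau_r+C/\Theta$.

After $\tau_r'$ we have $|\chi_r|\le C|\Phi_r|$. Hence \eqref{eq:int} implies
\begin{equation}\label{eq:clock}
\int_{\tau_r}^t|\chi_r|\le C/\Theta.
\end{equation}
The damping term in \eqref{eq:off} is always nonpositive, and it is at most $-c$ after $\tau_r'$. Gr\"onwall's inequality and \eqref{eq:int} therefore give
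\begin{equation}\label{eq:offbound}
|u_{rs}(t)|\le C|u_{rs}(\tau_r)|+\tO(\eta/\Theta+1/p)\qquad(s\ne r,\ t\ge\tau_r).
\end{equation}

\paragraph{Step 4: the M\"obius map}
Fix a column $s\le k$. Before $\tau_s$ we have $\chi_s\ge\rho_s^3/2$, so $a_s$ and $\kappa_s$ increase. Since $\dot a_s=2\mu_s\dot\kappa_s$, (B2) gives $a_0\le a_s\le9/p$. After $\tau_s$, \eqref{eq:clock} shows that $\log a_s$ changes by at most $C/(p\Theta)=Cp^{-5\beta}$. The same is then true of $\kappa_s$. Thus
\begin{equation}\label{eq:a}
a_0/2\le a_s\le C/p\quad\text{at all times},\qquad|\kappa_s(t)-\kappa_s(\tau_s)|\le Cp^{-5\beta}\quad(t\ge\tau_s).
\end{equation}
For $s>k$ we simply have $a_s=a_0$ and $\kappa_s=0$.

For a free neuron, $J(u_i)=I+\tO(\Theta^2)$. By \eqref{eq:Gfree} and \eqref{eq:ref},
\[
\dot z_{is}=\chi_s\mu_sz_{is}+\tfrac12\chi_sz_{is}^2+\tO(\Theta^3).
\]
The main terms cancel when we differentiate \eqref{eq:mobius}:
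\[
\dot\zeta_{is}=\frac{a_s\dot z_{is}-\dot a_sz_{is}-\dot\kappa_sz_{is}^2}{(a_s+\kappa_sz_{is})^2}=\frac{(1-\kappa_s\zeta_{is})^2}{a_s}\,\tO(\Theta^3).
\]
We have $\zeta_{is}(0)=\xi_{is}+\tO(p^{-1/2})$ and $p\Theta^3/a_0\le p^{-5\beta}$. Consequently, every free entry satisfies
\begin{equation}\label{eq:zeta}
\zeta_{is}=\xi_{is}+\tO(p^{-5\beta}).
\end{equation}
The identity $a_s=(1-\kappa_s\zeta_{is})(a_s+\kappa_sz_{is})$ shows that $1-\kappa_s\zeta_{is}>0$ and that $a_s+\kappa_sz_{is}\ge a_s/9$. This improves (B3).

Apply $1-\kappa_s\zeta_{ss}>0$ up to time $\tau_s$, and \eqref{eq:a} afterwards. For $s\le k$ we find
\[
-Cp^{-5\beta}\le\kappa_s\le1/\xi_{ss}+\tO(p^{-5\beta}),
\]
which improves the bound on $\kappa_s$ in (B2). By Definition~\ref{def:good}, every free non-leading entry now satisfies $1-\kappa_s\zeta_{is}\ge p^{-\beta}/4$. If $\xi_{is}\le1/2$, it even satisfies $1-\kappa_s\zeta_{is}\ge1/3$. For these entries, \eqref{eq:mobius} yields
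\begin{equation}\label{eq:z}
|z_{is}|\le Cp^{-1+\beta},\qquad\text{and}\qquad|z_{is}|\le\frac Cp\big(|\xi_{is}|+\tO(p^{-5\beta})\big)\quad\text{if }\xi_{is}\le\tfrac12.
\end{equation}

\paragraph{Step 5: closing the argument}
By \eqref{eq:z} and Definition~\ref{def:good}(a), $\sum_{i>k}|z_{is}|\le C/\sqrt{\log p}$. Summing column $s$, whose total is $\rho_s+L_s$, we get
\[
(p-k)\,\mu_s=\rho_s-v_s+O(1/\sqrt{\log p}).
\]
This improves both bounds on $\mu_s$ in (B2). By \eqref{eq:z} and \eqref{eq:offbound}, every non-leading entry is $\tO(p^{-1+\beta})\ll\theta$. Finally, $v_r\ge\mu_r\ge\rho_r/(2p)$ before $\tau_r$, because $\zeta_{rr}>0$, and $v_r\ge\Theta/2$ afterwards. Thus (B1) is improved as well, and all the estimates hold on $[0,t_\star]$.

Before $\tau_r$ we have $\dot a_r\ge\rho_r^4a_r/(4p)$ and $a_r\le9/p$. Hence
\[
\tau_r\le4\rho_r^{-4}p\log(9\sqrt p)\le3\rho_-^{-4}p\log p,\qquad t_\star-\tau_r'\ge p.
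\]
After $\tau'_r$, equation \eqref{eq:v} gives $\frac d{dt}|v_r-\rho_r|\le-c|v_r-\rho_r|+\tO(1/p)$. At time $t_\star$, therefore, $|u_r-\rho_re_r|=\tO(\theta)$ for $r\le k$ and $|u_i|=\tO(\theta)$ for $i>k$. The same bounds hold for the weights, because $u\mapsto w$ is Lipschitz away from the unit sphere.

It remains to bound the risk. Write $\arcsin(u\cdot u')=u\cdot u'+\langle\phi(u),\phi(u')\rangle$, where $\phi(u)$ lists the odd tensor powers of $u$ of order at least three, with the appropriate coefficients. Away from the unit sphere, $\phi$ is Lipschitz and $\|\phi(u)\|\le C|u|^3$. Thus
\[
\pi\risk=|L|^2+\Big\|\sum_i\phi(u_i)-\sum_r\phi(\rho_re_r)\Big\|^2=\tO\big(p^{-2}+\theta^2+p^2\theta^6\big)=\tO(\theta^2).
\]
Since $\theta=p^{-19/20}$, the proposition follows.\qed

\section{Gaussian seeds}\label{app:seed}

\begin{lemma}\label{lem:seed}
Let $X\in\R^{p\times N}$ have i.i.d.\ centred Gaussian rows, with unit variances and nonpositive correlations. Let $\xi$ be obtained from $X/\sqrt{\log p}$ by subtracting the mean of each column. Then $\xi$ is a good seed with probability at least $1-\frac14p^{-1/50}$.
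\end{lemma}

\begin{proof}
Fix a column. The Gaussian tail bound shows that its entries lie in $[-3,3]$, except with probability $O(1/p)$. With the same probability its maximum is at least $6/5$, because $6/5<\sqrt2$. The $\ell^1$ bound follows from Cauchy--Schwarz and $\mathbb P(\sum_iX_{is}^2>4p)=O(1/p)$. The expected number of entries above $1/2$ is at most $p^{7/8}$. By Markov's inequality, this number exceeds $p^{9/10}$ with probability at most $p^{-\beta}$.

Given that the second largest entry of the column of $X$ equals $y$, the largest is a standard normal conditioned to exceed $y$. Its density is at most $1+\max(y,0)$. The gap condition therefore fails with probability $O(p^{-\beta}\log p)$.

The sum of two entries in a row of $\xi$ has variance at most $2/\log p$. Both are at least $6/5$ with probability at most $p^{-36/25}$. So the maxima lie in distinct rows, except on a further event of probability at most $k^2p^{-11/25}$. Altogether the failure probability is $\tO(p^{-\beta})$.
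\end{proof}

\section{The plateau and its linear instability}\label{app:plateau}

In this appendix and the next, $N=k\ge2$ and $\rho_r=\rho$ for $r\le k$. Constants in $O_p(\cdot)$ may depend on $p,k,T,q_0,\Delta$ and on the bound in Assumption~\ref{as:iso}. They never depend on $d$, on $\gamma$, or on the small parameter $\omega$ introduced below. We write $u_i^\perp$ for the component of $u_i$ orthogonal to the teacher, and $U^\perp$ for the matrix with these rows.

\subsection{Reaching the plateau}

Let $\mathcal S$ be the set of positive semidefinite $\Omega$ with $P=TI_k$ that are invariant under all permutations of the student neurons and of the teacher neurons. This set is invariant under \eqref{eq:ss}. Indeed, the equation commutes with these permutations. It also preserves the cone, because $\Psi_1\succeq0$ and $\Psi_0$ has the form $K(\Omega)\Omega+\Omega K(\Omega)^\top$. Let $\bar\Omega(t)\in\mathcal S$ be the solution starting from $\mathrm{diag}(q_0I_p,TI_k)$.

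\begin{lemma}\label{lem:reach}
For every $\epsilon>0$ there are $t_\epsilon,\gamma_\epsilon>0$ such that $|\bar\Omega(t)-\Omega_\infty|\le\epsilon$ for all $t\ge t_\epsilon$ and $\gamma\le\gamma_\epsilon$. For small $\gamma$, the whole trajectory lies in a fixed bounded set.
\end{lemma}

\begin{proof}
First take $\gamma=0$, and put $H(z)=zg(z)$. On $\mathcal S$ we have $u_1\cdot u_2\ge-|u_1|^2/(p-1)$. Therefore
\[
u_1\cdot(L+G_1)=H(|u_1|^2)+(p-1)H(u_1\cdot u_2)-kH(\rho u_{11})\ge H(|u_1|^2)-2-kH(\rho).
\]
This is positive when $|u_1|$ is close to $1$, and then $|u_1|$ decreases. So every trajectory in $\mathcal S$ is bounded.

At a critical point of $\risk$, we have $\sum_jg(u_i\cdot u_j)u_j^\perp=0$ for all $i$. On $\mathcal S$, the matrix $(g(u_i\cdot u_j))$ has a constant diagonal $g_1$ and a constant off-diagonal $g_2$, with $g_1\ge g_2\ge1$. If $g_1>g_2$, it is positive definite. If $g_1=g_2$, all the neurons coincide, since $p\ge3$. In both cases $U^\perp=0$.

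Hence $u_i=b\one$ for all $i$, where $pb\,g(kb^2)-\rho g(\rho b)=0$. The left side has derivative at least $p-g'(\rho)>0$ in $b$. It has a unique zero, $b=\rho/p+\tO(p^{-3})$. Thus $\Omega_\infty$ is the only critical point in $\mathcal S$. By LaSalle's principle, all gradient-flow trajectories in $\mathcal S$ converge to it. In particular it is the strict minimiser of $\risk$ on $\mathcal S$.

Choose a small sublevel neighbourhood of $\Omega_\infty$ in $\mathcal S$ that is compact and lies inside the ball of radius $\epsilon$. On its boundary, $\dot\risk=-\frac\pi2|\nabla\risk|^2+O_p(\gamma)<0$ for small $\gamma$, so it is invariant. The solution with $\gamma=0$ enters its interior at a finite time. By continuous dependence, so do the solutions with small $\gamma$.
\end{proof}

\subsection{Linearisation}

Let $m$ be the mean of the projections of the $u_i$ on the teacher subspace, minus $b\one$. Let $D_i$ be the deviation of the $i$-th projection from that mean, and let $D=\max_i|D_i|$. We claim that, for $|m|,D\le1/p$ and small $U^\perp$, gradient flow satisfies
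\begin{equation}\label{eq:lin}
\begin{aligned}
\dot m&=-pm+\tO(|m|+D^2)+O_p(|U^\perp|^2),\\
\dot D_i&=AD_i+\tO(|m|+D^2)+O_p(|U^\perp|^2),
\end{aligned}
\end{equation}
where
\[
A=J(b\one)\big[\rho^2g'(\rho b)\,I_k-pb^2g'(kb^2)\,\one\one^\top\big].
\]

The projected equations depend on $U^\perp$ only through the products $u_i^\perp\cdot u_j^\perp$, which accounts for the last terms. So suppose that $U^\perp=0$. Then $L=L_\infty+pm$, where $L_\infty=\tO(p^{-2})$ is the value on the plateau, and
\[
\dot u_i=-pJ(u_i)m-J(u_i)(L_\infty+G_i).
\]
The first term is $-pm+\tO(|m|)$. The second vanishes on the plateau. Its first two derivatives are $\tO(1)$ for the norm $\max_j|u_j|$, because $G_i$ consists of the teacher term and $p$ terms of order at least five in vectors of size $\tO(1/p)$. Its differential on the plateau is $AD_i$ plus a linear function of $m$. Taylor's formula gives \eqref{eq:lin}.

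The matrix $A$ is symmetric. It equals $\lambda$ on $\one^\perp$, and its eigenvalue on $\one$ is strictly smaller. Moreover $c/p\le\lambda\le C/p$.

The orthogonal part of \eqref{eq:u} has the form
\begin{equation}\label{eq:perp}
\dot U^\perp=-B(\Omega)U^\perp,\qquad B(\Omega_\infty)=(1-kb^2)\,g(kb^2)\,\one_p\one_p^\top\succeq0,
\end{equation}
where $B$ is smooth and $\one_p\in\R^p$ is the vector of ones.

Let $E$ be the space of perturbations of $\Omega$ that change only $M$, by a matrix whose rows and columns sum to zero. It is an absolutely irreducible representation of $S_p\times S_k$. It occurs exactly once in the space of overlap matrices, since $S_k$ acts trivially on $Q$ and $S_p$ acts trivially on $P$. By Schur's lemma, the differential of \eqref{eq:ss} at any point of $\mathcal S$ acts as a scalar on $E$ and preserves $E^\perp$.

\begin{lemma}\label{lem:gap}
The differential of $\Psi_0$ at $\Omega_\infty$ equals $\lambda$ on $E$. Its eigenvalues on $E^\perp$ have real part strictly less than $\lambda$.
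\end{lemma}

\begin{proof}
Use the local coordinates $(P,\,U^\perp U^{\perp\top},\,m,\,(D_i))$, taking the rows of $P^{-1/2}W^\star$ as a basis of the teacher subspace. The differential is block triangular. The block of $P$ is zero. The block of $U^\perp U^{\perp\top}$ has nonpositive eigenvalues by \eqref{eq:perp}. The block of $m$ is $-pI+\tO(1)$. On the deviations $D_i$ the differential acts by $A$. Its eigenspace for $\lambda$ consists of the deviations with all $D_i\perp\one$, and these correspond to $E$.
\end{proof}

\subsection{Exponential growth}

\begin{lemma}\label{lem:grow}
Let $\xi$ be a good seed whose rows sum to zero. Start gradient flow from $u_{ir}=b+\omega\xi_{ir}+O_p(\omega^2)$ and $U^\perp=O_p(\omega)$. Put $t_1=\lambda^{-1}\log(p^{-3/2}/\omega)$. For all sufficiently small $\omega>0$, uniformly in $\xi$, at time $t_1+t_\star$ the conclusions of Proposition~\ref{prop:main} hold with their right sides doubled.
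\end{lemma}

\begin{proof}
Write $\omega_t=\omega e^{\lambda t}$, so that $\omega_t\le p^{-3/2}$ on $[0,t_1]$. Consider the initial subinterval of $[0,t_1]$ on which
\[
D\le4\sqrt k\,\omega_t,\qquad|m|\le\omega_t,\qquad|U^\perp|\le\omega^{2/3}.
\]
There $\int|\Omega-\Omega_\infty|=O_p(1)$, so \eqref{eq:perp} gives $U^\perp=O_p(\omega)$. The first line of \eqref{eq:lin} then gives $|m|=\tO(\omega_t^2/p)+O_p(\omega^2)$. Since $A\xi_i=\lambda\xi_i$ for each row $\xi_i$, and $\|e^{tA}\|\le e^{\lambda t}$, Duhamel's formula gives
\[
|D_i(t)-\omega_t\xi_i|=\tO(\omega_t^2/\lambda)+O_p(\omega\,\omega_t).
\]
As $\omega_t/\lambda\le Cp^{-1/2}$, all three bounds are improved, and they hold up to $t_1$. At that time the projections of the $u_i$ satisfy \eqref{eq:start} with $a_0=p^{-3/2}$.

The remaining time $t_\star$ does not depend on $\omega$, and $\dot W=O_p(1)$. By \eqref{eq:perp}, the bound $U^\perp=O_p(\omega)$ persists until $t_1+t_\star$. The projections therefore solve \eqref{eq:u} in $\R^k$ up to an error $O_p(\omega^2)\le p^{-3}$, and Proposition~\ref{prop:main} applies to them. Restoring $U^\perp$ changes the distances and the risk by $O_p(\omega)$.
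\end{proof}

\section{Crossing the plateau: proof of Theorem~\ref{thm:hd}}\label{app:hd}

We choose a small $\omega>0$ first, then $\gamma$ small in terms of $\omega$, and finally $d$ large.

\paragraph{Fluctuations around the symmetric solution}
Let $X^\nu=\Omega^\nu-\bar\Omega(\nu\dt)$, and let $\mathcal A_\nu$ be the differential of \eqref{eq:ss} at $\bar\Omega(\nu\dt)$. As long as $|X^\nu|\le1$, equation \eqref{eq:overlap} gives
\begin{equation}\label{eq:X}
X^{\nu+1}=(I+\dt\,\mathcal A_\nu)X^\nu+\dt\,Z^\nu+\dt\,O_p(|X^\nu|^2+1/d).
\end{equation}
Let $\lambda_\nu$ be the scalar by which $\mathcal A_\nu$ acts on $E$. Define the deterministic quantities
\[
\ell_\nu=\prod_{j<\nu}(1+\dt\,\lambda_j),\qquad\Pi_{j,\nu}=\prod_{j\le l<\nu}\frac{I+\dt\,\mathcal A_l}{1+\dt\,\lambda_l},
\]
where later factors stand on the left.

By Lemma~\ref{lem:gap}, there are $\alpha\in(0,\lambda/4)$ and an inner product on $E^\perp$ in which the quadratic form of $d\Psi_0(\Omega_\infty)$ is at most $\lambda-4\alpha$. By Lemma~\ref{lem:reach}, for small $\gamma$ and after a time independent of $\gamma$, the operator $\mathcal A_\nu$ is within $\alpha$ of $d\Psi_0(\Omega_\infty)$. Consequently, for $j\le\nu$,
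\begin{equation}\label{eq:prop}
\Pi_{j,\nu}|_E=I,\qquad\frac{\ell_j}{\ell_\nu}+\big\|\Pi_{j,\nu}|_{E^\perp}\big\|=O_p\big(e^{-\alpha(\nu-j)\dt}\big).
\end{equation}
In particular, $\sum_{j<\nu}\|\Pi_{j+1,\nu}-\Pi_{j,\nu}\|=O_p(1)$.

Put $Y^\nu=\sqrt d\,X^\nu/\ell_\nu$. Let $S^\nu=\sqrt d\,\dt\sum_{j<\nu}Z^j/\ell_{j+1}$, stopped when $|X^\nu|$ first exceeds $1$. Until that time, \eqref{eq:X} becomes
\begin{equation}\label{eq:Y}
Y^\nu=\Pi_{0,\nu}Y^0+\sum_{j<\nu}\Pi_{j+1,\nu}(S^{j+1}-S^j)+O_p\Big(\frac{\dt}{\sqrt d}\sum_{j<\nu}\big(\ell_j|Y^j|^2+\ell_j^{-1}\big)\Big).
\end{equation}
By Doob's inequality and \eqref{eq:prop}, $\E\sup_\nu|S^\nu|^2=O_p(d\,\dt)=O_p(\gamma)$. The initial value $Y^0$ is bounded in probability, by the Gaussian initialisation and Assumption~\ref{as:iso}. Hence, for small $\gamma$, the event
\begin{equation}\label{eq:event}
|Y^0|=O_p(1),\qquad\sup_\nu|S^\nu|\le\omega
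\end{equation}
has probability at least $1-\frac14p^{-1/50}$. On this event, summation by parts bounds the second term of \eqref{eq:Y} by $O_p(\omega)$.

\paragraph{The exit time}
Let $\nu_d$ be the first index with $\ell_\nu\ge\omega\sqrt d$. It is deterministic. By Lemma~\ref{lem:reach}, taking $\gamma$ small makes $\lambda_\nu$ as close to $\lambda$ as we wish after a bounded time. We may therefore assume that
\begin{equation}\label{eq:exit}
\limsup_{d\to\infty}\Big|\frac{2\lambda\,\nu_d\,\dt}{\log d}-1\Big|\le\epsilon.
\end{equation}

By \eqref{eq:prop}, $\dt\sum_{j<\nu_d}\ell_j=O_p(\omega\sqrt d)$. For $\nu\le\nu_d$, the last term of \eqref{eq:Y} is thus
\[
O_p\Big(\omega\max_{j<\nu}|Y^j|^2+d^{-1/2}\Big).
\]
For small $\omega$, induction on $\nu$ shows that on the event \eqref{eq:event} we have $Y^\nu=O_p(1)$ and $X^\nu=O_p(\omega)$ for all $\nu\le\nu_d$. Together with Lemma~\ref{lem:reach}, this proves statement (i) up to step $\nu_d$.

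Let $\Gamma$ be the projection of $Y^0$ on $E$, that is, $\sqrt d\,M^0$ with its rows and columns centred. Take $\gamma$ so small that eventually $|\bar\Omega-\Omega_\infty|\le\omega^2$. Since $\nu_d\dt\to\infty$, equations \eqref{eq:prop} and \eqref{eq:Y} give, for large $d$,
\begin{equation}\label{eq:state}
\Omega^{\nu_d}=\Omega_\infty+\omega\,\Gamma+O_p(\omega^2).
\end{equation}

\paragraph{Back to gradient flow}
The entries of $\sqrt d\,M^0$ converge in law to independent $\mathcal N(0,q_0T)$ variables. Hence
\[
\xi=\Gamma\big/\sqrt{q_0T(1-1/k)\log p}
\]
converges in law to the matrix of Lemma~\ref{lem:seed} with correlations $-1/(k-1)$. Under the limit law, equality in any inequality of Definition~\ref{def:good} has probability zero. So for large $d$, the matrix $\xi$ is a good seed with probability at least $1-\frac12p^{-1/50}$. Its rows sum to zero, and its indices $i_r$ are those in statement (ii).

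Replace the teacher by $\sqrt T\,P^{-1/2}W^\star$. This changes $\Omega^{\nu_d}$ by $O_p(d^{-1/2})$ and yields an overlap matrix $\Omega'$ that has $P=TI_k$ and still satisfies \eqref{eq:state}. In this state,
\[
u_{ir}=\frac{M_{ir}}{\sqrt{T(1+Q_{ii})}}=b+\omega'\xi_{ir}+O_p(\omega^2),
\]
where $\omega'/\omega$ is a fixed positive constant. The matrix $Q-MM^\top/T$ vanishes at $\Omega_\infty$. Its first variation along $\Gamma$ vanishes too, because $\Gamma\one=0$. So it is $O_p(\omega^2)$, which means that $U^\perp=O_p(\omega)$. Lemma~\ref{lem:grow}, with $\omega'$ in place of $\omega$, therefore applies to gradient flow from $\Omega'$.

The resulting time $t_1+t_\star$ is deterministic and independent of $\gamma$ and $d$. Set
\[
n_d=\nu_d+\lceil(t_1+t_\star)/\dt\rceil.
\]
Apply Doob's and Gr\"onwall's inequalities to \eqref{eq:overlap} on this bounded interval. With probability tending to one as $d\to\infty$, the SGD overlaps stay within $K\gamma$ of the gradient flow from $\Omega'$, where $K$ is independent of $\gamma$ and $d$.

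The distances in the definition of specialisation and the risk are continuous functions of $\Omega$. Lemma~\ref{lem:grow} bounds them with a fixed margin, so $W^{n_d}$ is specialised when $\gamma$ is small. The failure probabilities add up to less than $p^{-1/50}$. Finally, $(n_d-\nu_d)\dt$ is bounded. This completes (i) for a suitable $t_0$, and \eqref{eq:nd} follows from \eqref{eq:exit}.\qed

\section{Graded teachers: proof of Theorem~\ref{thm:wide}}\label{app:wide}

Take $N=d$. By rotation invariance, we may assume that the teacher lies along the coordinate axes. Constants may now also depend on $\Delta$.

\paragraph{Removing the noise}
Write \eqref{eq:sgd} as
\[
W^{\nu+1}=W^\nu-\tfrac\pi2\dt\,\nabla\risk(W^\nu)+S^{\nu+1}-S^\nu,
\]
where $S$ is a martingale with $S^0=0$. The functions $\sigma,\sigma',\sigma''$ are bounded and $k\le d\le p$. Hence, for all $W$, we have $|\nabla\risk|\le Cp^2$ and $\|\nabla^2\risk\|\le Cp$, and the stochastic gradient has second moment at most $Cp^4$.

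Since $\dt\le p^{-17}$, Doob's inequality gives $\E\sup_{\nu\dt\le p^2}|S^\nu|^2\le Cp^{-11}$. So $|S^\nu|\le p^{-5}$ on this time interval, with probability at least $1-C/p$. On that event, the linear interpolation of $W^\nu-S^\nu$ solves gradient flow up to an error $Cp^{-4}$. The map $w\mapsto u$ is $1$-Lipschitz. Therefore the corresponding $u_i$ solve \eqref{eq:u} up to an error at most $p^{-3}$.

\paragraph{The initial transient}
Put $a_0=\sqrt{q_0\log p/d}$, which lies in $[p^{-3/2},p^{-1}]$. Let $\xi$ be $W^0/a_0$ with its columns centred. By Lemma~\ref{lem:seed} and a Gaussian tail bound, with probability at least $1-\frac12p^{-1/50}$, the seed $\xi$ is good and every column mean of $W^0$ is at most $1/p$ in absolute value.

As long as all entries are at most $10/p$ in absolute value, we have $L=\tO(1)$ and $\dot u_i=-L+\tO(p^{-2})$. For $t\le1$, the deviations from the column means therefore change by $\tO(p^{-2})$, and
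\[
L(t)=e^{-pt}L(0)+\tO(p^{-2}).
\]
Each column mean thus relaxes from its initial value to $\rho_s/p$, and the entries stay below $5/p$ in absolute value. Since $u_i(0)=w_i^0+\tO(p^{-3})$, condition \eqref{eq:start} holds at time $1$.

Proposition~\ref{prop:main} now gives its conclusions at time $1+t_\star$. Take $n=\lceil(1+t_\star)/\dt\rceil$. Rounding the time and adding back $S^n$ change the weights by $O(p^{-5})$ and the risk by $O(p^{-3})$. Hence $W^n$ is specialised, with the stated winners.\qed

\end{document}
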